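\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ord}{\mathrm{O}}
\newcommand{\ord}{\mathrm{o}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}

\title{How Good a Prediction Is the Continuous Relaxation?\\ Tight Bounds for M-Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oki and Sakaue (2023) showed that an M-convex function can be minimized from a prediction in a number of iterations proportional to its $\ell_1$-error. We ask how large this error can be for a prediction that needs no training data, namely the optimum of a continuous relaxation. For general M-convex functions of $n$ variables, the known proximity theorem gives $n(n-1)$. We prove that the error is less than $2(n-1)$, and that the greedy algorithm reaches the integer optimum from any feasible rounding in at most $n-1$ moves. Both bounds are tight. We then study M-convex functions in real variables whose restrictions to the lattice need not be M-convex, as happens with predictions from a coarse grid. A point that cannot be improved within its $\{0,\pm1\}^n$-neighborhood lies within $\ell_1$-distance $(2+\ord(1))n\ln n$ of a minimizer, and this is tight including the constant. For functions defined by networks or determinants, optimality on the whole lattice restores the bound $2(n-1)$.
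\end{abstract}

\section{Introduction}
\emph{Warm-starts with predictions} bound the running time of an algorithm by the distance between a predicted solution and an optimal one. Dinitz et al.~\cite{Dinitz} introduced this approach for bipartite matching, and Sakaue and Oki~\cite{SO} developed it for L-convex function minimization. Oki and Sakaue~\cite{OS} then treated \emph{M-convex function minimization}, which models the allocation of indivisible resources. Given a prediction $\hat x\in\R^n$ of the minimizer $x^*\in\Z^n$, their method takes $\Ord(\|x^*-\hat x\|_1)$ greedy iterations.

A learned prediction has a natural competitor: drop the integrality constraint and predict the optimum of the resulting convex problem. Oki and Sakaue point out that this prediction can have error of order $n$, and they use a variant of it as an experimental baseline. This raises the converse question.
\begin{center}
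\emph{How large can the $\ell_1$-error of the continuous relaxation be?}
\end{center}
The answer is the accuracy that is always available without data, at the price of solving one convex problem.

Moriguchi, Shioura, and Tsuchimura~\cite{MST} proved that the error is less than $n-1$ in each coordinate. This is tight, and it bounds the $\ell_1$-error by $n(n-1)$. For separable objectives under a submodular constraint, they obtained the $\ell_1$-bound $2(n-1)$. A general M-convex function, however, can couple all pairs of variables, and small errors on the pairs might add up to order $n^2$. We show that they do not.

\begin{table}[t]
\caption{Bounds on the $\ell_1$-distance from a point $y$ to a real minimizer of an M-convex function $F$. The first and last bounds are tight, and the middle one is tight up to the factor $1+\ord(1)$.}\label{tab}
\centering\small
\medskip
\begin{tabular}{llcc}\toprule
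\textsc{Function} $F$ & \textsc{Point} $y$ & \textsc{Our results} & \textsc{Previous bound}\\ \midrule
Relaxation of an M-convex function & Optimal on $\Z^n$ & $2(n-1)$ & $n(n-1)$ \cite{MST}\\
Arbitrary & Optimal on $y+\{0,\pm1\}^n$ & $(2+\ord(1))n\ln n$ & $\Ord(n^2)$ \cite{MMS,MST}\\
Network or determinantal & Optimal on $\Z^n$ & $2(n-1)$ & $\Ord(n^2)$ \cite{MMS,MST}\\ \bottomrule
\end{tabular}
\end{table}

\subsection{Our contribution}
Table~\ref{tab} summarizes the results. Section~\ref{sec:relax} answers the question exactly. For every M-convex function and every M-convex relaxation of it, the relaxed optimum $\hat x$ satisfies
\[
\sum_{i=1}^n\max\{\lceil\hat x_i\rceil-x^*_i,\,0\}\le n-1 .
\]
Thus the bound $n-1$, previously known for each coordinate, holds for the total excess of all coordinates, even after rounding up. The greedy algorithm therefore needs at most $n-1$ moves from any feasible rounding of $\hat x$. We can also recover $x^*$ from such a rounding with $\Ord(n^2)$ function evaluations, whereas the coordinatewise bound leads to $\Ord(n^3)$.

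The proof plays the exchange axiom on the lattice against the exchange axiom in real variables. Section~\ref{sec:general} considers what remains when only the latter is available. This happens when capacities are fractional, and when a prediction is obtained by allocating resources in batches. If $y$ cannot be improved by exchanging one unit between two coordinates, its distance to the real minimizers can indeed be quadratic. If it cannot be improved by any vector in $\{0,\pm1\}^n$, we show that the worst-case distance drops to $(2+\ord(1))n\ln n$. Finally, we prove the bound $2(n-1)$ for integer minimizers of convex-cost flow functions on arbitrary networks, and of scaled functions defined by polynomial matrices.

\subsection{Related work}
Proximity between real and integer optima underlies Hochbaum's work on separable resource allocation~\cite{Hochbaum}. The closest work to ours is~\cite{MST}, described above. Maggiar and Candogan~\cite{MC} recently extended its relaxation approach to linearly coupled M-convex functions. For a grid of width $\alpha$, Moriguchi, Murota, and Shioura~\cite{MMS} proved the $\ell_\infty$-bound $(n-1)(\alpha-1)$ under optimality for pairwise exchanges. Optimality in the $\{0,\pm1\}^n$-neighborhood is the hypothesis used for integrally convex functions in~\cite{MMTT}. We know of no earlier subquadratic $\ell_1$-bound for general M-convex functions in either setting.

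Section~\ref{sec:general} is related to regular subgraphs. Pyber~\cite{Pyber} showed that average degree of order $r^2\log n$ forces an $r$-regular subgraph, and Chakraborti et al.~\cite{CJMM} reduced this to order $r\log(n/r)$. Theorem~\ref{thm:cube} can be viewed as an M-convex counterpart of the $r\log n$ bound. The proof in~\cite{CJMM} deletes individual edges and uses an algebraic theorem on graphs, and neither tool is available in our setting. Our proof shares with Pyber's a descent through sets that violate a Hall-type condition. Its harmonic invariant comes from the cup game of Dietz and Sleator~\cite{DS}. Our matching example is a fractional relative of the construction of Pyber, R\"odl, and Szemer\'edi~\cite{PRS}.

The bound for networks adapts the zero-sum argument of Alon, Friedland, and Kalai~\cite{AFK}, which rests on Olson's theorem~\cite{Olson}. Liu and Xu~\cite{LX} used zero-sum sequences for proximity of group-labeled matroid bases. For polynomial matrices, we combine Olson's method with a Grassmann--Pl\"ucker-type identity. Oki and Schwarcz~\cite{OSch} give a general framework for deriving exchange properties from such identities.

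\section{Preliminaries}
Let $N=\{1,\dots,n\}$ with $n\ge2$. We write $e_i$ for the $i$th unit vector, $x(X)=\sum_{i\in X}x_i$, $a^+=\max\{a,0\}$, and $H_k=1+\frac12+\dots+\frac1k$. Floors and ceilings of vectors are taken coordinatewise. The set where $f$ is finite is $\dom f$. The indicator $\delta_D$ is $0$ on $D$ and $+\infty$ elsewhere. A \emph{box} is a set $[\ell,u]=\{x\in\R^N\mid\ell\le x\le u\}$, whose bounds may be infinite.

We write $d\sqsubseteq v$ if each $d_i$ lies between $0$ and $v_i$. Every separable convex function $\varphi$ satisfies
\begin{equation}\label{eq:sep}
\varphi(y+d)+\varphi(x-d)\le\varphi(x)+\varphi(y)\qquad\text{whenever } d\sqsubseteq x-y .
\end{equation}

\subsection{M-convex functions and the greedy algorithm}
A function $f:\Z^N\to\R\cup\{+\infty\}$ with nonempty domain is \emph{M-convex} if, whenever $x,y\in\dom f$ and $x_i>y_i$, some $j$ with $x_j<y_j$ satisfies
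\begin{equation}\label{eq:excZ}
f(x)+f(y)\ge f(x-e_i+e_j)+f(y+e_i-e_j).
\end{equation}
The sum $x(N)$ is constant on $\dom f$. A \emph{feasible rounding} of $w\in\R^N$ is a point of $\dom f$ between $\lfloor w\rfloor$ and $\lceil w\rceil$. The domain of an M-convex function is integrally convex, which means the following.

\begin{proposition}[{\cite[Chapter~4]{Murota}}]\label{prop:round}
Every $w\in\conv(\dom f)$ is a convex combination of its feasible roundings.
\end{proposition}

The \emph{greedy algorithm} moves from $x$ to the best point of the form $x-e_i+e_j$ as long as this decreases $f$. If $f$ has a unique minimizer $x^*$, it makes exactly $\|x^*-x^\circ\|_1/2$ moves from an initial point $x^\circ\in\dom f$ \cite[Corollary~4.2]{Shioura22}.

\subsection{Real variables and continuous relaxations}
A closed proper convex function $F:\R^N\to\R\cup\{+\infty\}$ is \emph{M-convex}~\cite{MS} if, whenever $x,y\in\dom F$ and $x_i>y_i$, some $j$ with $x_j<y_j$ satisfies
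\begin{equation}\label{eq:excR}
F(x)+F(y)\ge F(x-t(e_i-e_j))+F(y+t(e_i-e_j))\qquad\text{for all small }t>0 .
\end{equation}
Again $x(N)$ is constant on $\dom F$~\cite{MS}. The definition is invariant under translations, positive dilations, and the reflection $x\mapsto-x$. By~\eqref{eq:sep}, adding a closed separable convex function, such as the indicator of a box, preserves M-convexity if the sum is proper.

A \emph{relaxation} of an M-convex function $f$ on $\Z^N$ is an M-convex function $F$ on $\R^N$ such that
\[
F=f\ \text{ on }\Z^N\qquad\text{and}\qquad\dom F=\conv(\dom f).
\]
Dropping integrality in the box, nested, and laminar problems of~\cite{OS} gives relaxations in this sense. If $\dom f$ is bounded, the lower convex envelope $\bar f$ is also a relaxation \cite[Chapter~6]{Murota}.

\section{Prediction error of the continuous relaxation}\label{sec:relax}
As in~\cite{OS}, we assume that $f$ has a unique minimizer. We explain after the proof how to remove this assumption.

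\begin{theorem}\label{thm:relax}
Let $f$ be an M-convex function with a unique minimizer $x^*$, and let $\hat x$ minimize a relaxation $F$ of $f$. Then
\begin{equation}\label{eq:main}
\sum_{i\in N}(\lceil\hat x_i\rceil-x^*_i)^+\le n-1
\qquad\text{and}\qquad
\sum_{i\in N}(x^*_i-\lfloor\hat x_i\rfloor)^+\le n-1 .
\end{equation}
Consequently, $\|x^*-\hat x\|_1<2(n-1)$, and the greedy algorithm makes at most $n-1$ moves from any feasible rounding of $\hat x$.
\end{theorem}

The idea is to look at $\hat x$ and $x^*$ from a third point $z$ of the lattice. If the two minimizers are far apart, we can choose $z$ so that descent directions toward them form a cycle, which convexity forbids.

\begin{proof}
By reflection, it suffices to prove the first inequality in~\eqref{eq:main}. Let $Z=\{i\mid\hat x_i\ne x_i^*\}$, which we may assume is nonempty. The terms outside $Z$ vanish. Suppose for a contradiction that the sum is at least $|Z|$. Then the integers
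\[
u_i=\max\{\lceil\hat x_i\rceil,x_i^*\}-1\qquad(i\in Z)
\]
satisfy $u(Z)\ge x^*(Z)$.

\emph{Choosing $z$.} Define
\[
D=\{w\in\dom F\mid w_i=x_i^*\text{ for all }i\notin Z\},\qquad \psi(w)=\sum_{i\in Z}(w_i-u_i)^+ .
\]
The set $D\cap\Z^N$ contains $x^*$, and $\psi$ takes nonnegative integer values on it. Let $z$ minimize $\psi$ on this set. For any $w\in D$, the feasible roundings of $w$ belong to $D$, and $\psi$ is affine on $[\lfloor w\rfloor,\lceil w\rceil]$. By Proposition~\ref{prop:round}, $z$ therefore minimizes $\psi$ on all of $D$. Note that $z(Z)=x^*(Z)\le u(Z)$.

\emph{Descent directions at $z$.} Call $i\in Z$ \emph{low} if $z_i\le u_i$, or equivalently, if $z_i<x_i^*$ or $z_i<\hat x_i$. We give each low $i$ a \emph{successor} $j$ as follows.
\begin{itemize}
\item[(a)] If $z_i<x_i^*$, apply~\eqref{eq:excZ} to $x^*$, $z$, and $i$, obtaining $j$ with $z_j>x_j^*$. Since $f(x^*-e_i+e_j)>f(x^*)$, we have $f(z+e_i-e_j)<f(z)$. By convexity, $F(z+t(e_i-e_j))<F(z)$ for $0<t\le1$.
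\item[(b)] Otherwise $z_i<\hat x_i$. Apply~\eqref{eq:excR} to $\hat x$, $z$, and $i$, obtaining $j$ with $z_j>\hat x_j$. Since $\hat x$ minimizes $F$, we have $F(z+t(e_i-e_j))\le F(z)$ for small $t>0$.
\end{itemize}
In both cases $j\in Z$, because $z$, $\hat x$, and $x^*$ agree outside $Z$. Fix one $t\in(0,1]$ that works for all low coordinates. Each of the points $z+t(e_i-e_j)$ above then belongs to $D$.

\emph{Finding a cycle.} Let $i_0$ minimize $z_i-u_i$ over $Z$. It is low because $z(Z)\le u(Z)$. Follow successors to obtain $i_0,i_1,i_2,\dots$, and suppose that this walk reaches a coordinate $i_k$ that is not low. Then $z_{i_k}\ge u_{i_k}+1$, which forces $z_{i_0}\le u_{i_0}-1$. The point
\[
\frac1k\sum_{l=1}^k\bigl(z+t(e_{i_{l-1}}-e_{i_l})\bigr)=z+\frac tk(e_{i_0}-e_{i_k})
\]
belongs to $D$ and has a smaller value of $\psi$ than $z$, which is impossible. Hence the walk stays among low coordinates and closes a cycle.

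The cycle contains a step of type (a). Indeed, a step of type (b) ends at a coordinate $j$ with $z_j>\hat x_j$, which can be low only if $z_j<x_j^*$. Now consider the points $z+t(e_i-e_j)$ for the steps $(i,j)$ of the cycle. Their average is $z$. All have value at most $F(z)$, and one has a strictly smaller value. This contradicts the convexity of $F$ and proves~\eqref{eq:main}.

\emph{Consequences.} Every $w\in\dom F$ with $w\le\lceil\hat x\rceil$ satisfies $\|w-x^*\|_1/2=\sum_i(w_i-x_i^*)^+\le n-1$. This applies to $\hat x$ and to its feasible roundings. If equality held for $\hat x$, the two inequalities in~\eqref{eq:main} would force all coordinates of $\hat x$ to be integers. But then $\hat x=x^*$.
\end{proof}

If $f$ has several minimizers, \eqref{eq:main} holds for at least one of them. To see this, restrict both functions to a bounded integer box containing $\hat x$ and a minimizer of $f$. Then add $\epsilon\sum_i\bigl(a_i(x_i-\hat x_i)^++b_i(\hat x_i-x_i)^+\bigr)$ with generic $a_i,b_i>0$. This keeps $\hat x$ optimal and, for small $\epsilon>0$, singles out one minimizer of $f$.

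\paragraph{Example: tightness.}
The bounds cannot be improved even for separable objectives (cf.~\cite[Example~2.9]{MST}). For $\theta\in(0,1)$, minimize $\sum_{i<n}\max\{\theta-x_i,\,(x_i-\theta)/(1-\theta)\}$ subject to $x(N)=0$. Then $x^*=0$ and $\hat x=(\theta,\dots,\theta,-(n-1)\theta)$, so the error is $2\theta(n-1)$. For $\theta$ close to $1$, the nearest integer point is $(1,\dots,1,-(n-1))$, from which the greedy algorithm makes exactly $n-1$ moves.

\paragraph{Example: agreement on the lattice is needed.}
Take a balanced complete bipartite network with flows $\xi_a\in[0,1]$ and arc costs $(\xi_a-1/3)^2$. Let $f(x)$ and $F(x)$ be the least costs of integer and real flows, respectively, with net outflow $x$. Both are M-convex and $\dom F=\conv(\dom f)$, but their minimizers are at distance $\frac23\lfloor n^2/4\rfloor$. Here, relaxing the auxiliary variables changes the values at integer points.

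\subsection{Evaluation complexity of recovering the integer optimum}
Each greedy move inspects $\Ord(n^2)$ pairs. We can spend only $\Ord(n)$ evaluations per move by a routine use of the \emph{minimizer cut theorem} (\cite{Shioura98}; see \cite[Theorem~6.28]{Murota}). For $x\in\dom f$ and a unique minimizer $x^*$, it states the following, where $[i=j]$ is $1$ if $i=j$ and $0$ otherwise.
\begin{itemize}
\item If $j$ minimizes $f(x-e_i+e_j)$ for a fixed $i$, then $x_j^*\ge x_j+1-[i=j]$.
\item If $i$ minimizes $f(x-e_i+e_j)$ for a fixed $j$, then $x_i^*\le x_i-1+[i=j]$.
\end{itemize}

\begin{corollary}
In the setting of Theorem~\ref{thm:relax}, given a feasible rounding of $\hat x$, we can find $x^*$ with $\Ord(n^2)$ evaluations of $f$ and $\Ord(n^2)$ other operations.
\end{corollary}
\begin{proof}
Start with $x$ equal to the rounding and process $i=1,\dots,n$ in turn. Find the best $j$ for $i$. If the exchange does not decrease $f$, then $j=i$ is also a best choice, so $x_i\le x_i^*$ and we go to the next $i$. Otherwise $x_j<x_j^*$. Find $k$ minimizing $f(x-e_k+e_j)$. Then $k\ne j$, so $x_k>x_k^*$. Move to $x-e_k+e_j$ and repeat with the same $i$.

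Each move brings two coordinates closer to $x^*$. Hence there are at most $n-1$ moves, and the inequalities $x_i\le x_i^*$ already obtained remain valid. At the end $x\le x^*$ and $x(N)=x^*(N)$, so $x=x^*$. We perform fewer than $3n$ searches, each over $n$ candidates.
\end{proof}

\section{Proximity without M-convexity on the lattice}\label{sec:general}
We now let $F$ be any M-convex function on $\R^N$. Its domain may have fractional vertices, and its restriction to $\Z^N$ may violate~\eqref{eq:excZ}. The proof of Theorem~\ref{thm:relax} needs to exclude both. We show that at most a logarithmic factor is lost. Put
\[
\Gamma_n=2(n-1)H_{\lfloor n/2\rfloor}=2n\ln n+\Ord(n).
\]

\begin{theorem}\label{thm:cube}
Let $F$ be M-convex on $\R^N$, and let $y\in\dom F$ satisfy $F(y)\le F(y+z)$ for all $z\in\{0,\pm1\}^N$. Then $F$ has a minimizer $x$ with $\|x-y\|_1\le\Gamma_n$. There are such pairs $(F,y)$ for which the minimizer is unique and $\|x-y\|_1\ge2n\ln n-\Ord(n\log\log n)$.
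\end{theorem}

The theorem applies to predictions from a finer problem and from a coarser one.

\begin{corollary}\label{cor:cube}
{\rm(i)} Let $\hat x$ minimize an M-convex function $F$ on $\R^N$. If $F$ attains a finite minimum on $\Z^N$, some integer minimizer is within $\ell_1$-distance $\Gamma_n$ of $\hat x$.

{\rm(ii)} Let $f$ be M-convex on $\Z^N$, with bounded domain and a unique minimizer $x^*$, and let $\alpha$ be a positive integer. If $\hat x\in\dom f$ satisfies $f(\hat x)\le f(\hat x+\alpha z)$ for all $z\in\{0,\pm1\}^N$, then $\|x^*-\hat x\|_1\le\alpha\Gamma_n$.
\end{corollary}
\begin{proof}
For (i), take an integer minimizer $y$ closest to $\hat x$ in the $\ell_1$-norm, and let $D$ be the smallest box containing both. The other integer points of $D$ are closer to $\hat x$, so they have larger values than $y$. For small $\epsilon>0$, the point $y$ thus minimizes $F+\delta_D+\epsilon\|\cdot-\hat x\|_1$ on $\Z^N$. The only real minimizer of this M-convex function is $\hat x$, and Theorem~\ref{thm:cube} applies. For (ii), apply the theorem to $w\mapsto\bar f(\hat x+\alpha w)$ at $w=0$.
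\end{proof}

We prove the upper bound of Theorem~\ref{thm:cube} in Sections~\ref{sec:mono}--\ref{sec:light} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:linear} removes the logarithm from Corollary~\ref{cor:cube}(i) for two classes of functions.

\subsection{Normalization and monotonicity of restricted minimizers}\label{sec:mono}
Translate so that $y=0$. For $\epsilon>0$, the M-convex function $F_\epsilon=F+\epsilon\|\cdot\|_2^2$ has a unique minimizer on every box meeting its domain. It suffices to prove $\|x_\epsilon\|_1\le\Gamma_n$ for its global minimizer $x_\epsilon$. Indeed, $F(x_\epsilon)\le F(w)+\epsilon\|w\|_2^2$ for every $w$, so by closedness any limit point of $x_\epsilon$ as $\epsilon\to0$ minimizes $F$.

We also restrict $F_\epsilon$ to a closed orthant containing $x_\epsilon$. After renaming, we have a partition of $N$ into \emph{sources} $P$ and \emph{sinks} $Q$, and an M-convex function $F$ with the following properties:
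\begin{itemize}
\item $0\in\dom F$, and every $x\in\dom F$ satisfies $x(N)=0$, $x\ge0$ on $P$, and $x\le0$ on $Q$;
\item $F$ has a unique minimizer on every box meeting $\dom F$;
\item $F(z)>F(0)$ for every nonzero $z\in\{0,\pm1\}^N$.
\end{itemize}
Reflection preserves these properties and interchanges $P$ and $Q$. The next lemma is a form of the familiar substitutability of M-convex functions; see, e.g.,~\cite{CL}.

\begin{lemma}\label{lem:mono}
Let $x$ and $x'$ minimize $F$ on boxes $[\ell,u]$ and $[\ell',u']$ that meet $\dom F$, where $\ell\le\ell'$ and $u\le u'$. If $\ell_k=\ell_k'$ and $u_k=u_k'$, then $x_k'\le x_k$.
\end{lemma}
\begin{proof}
If $x_k'>x_k$, apply~\eqref{eq:excR} to $x'$, $x$, and $k$. The resulting $j$ satisfies $\ell_j\le\ell_j'\le x_j'<x_j\le u_j\le u_j'$. For small $t>0$, the points $x'-t(e_k-e_j)$ and $x+t(e_k-e_j)$ therefore stay in their respective boxes. Their values sum to at most $F(x')+F(x)$, contradicting uniqueness.
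\end{proof}

For $Z\subseteq N$, let $D_Z$ be the box given by $x_i\le0$ for $i\in P\setminus Z$ and $x_j\ge0$ for $j\in Q\setminus Z$. Within $\dom F$, these constraints say that $x$ vanishes outside $Z$. Let $x^Z$ minimize $F$ on $D_Z$. Our goal is to bound $\|x^N\|_1$. For $X\subseteq Z$, Lemma~\ref{lem:mono} gives
\begin{equation}\label{eq:close}
x^X\ge x^Z\text{ on }X\quad\text{if }Z\setminus X\subseteq P,
\qquad\qquad
x^X\le x^Z\text{ on }X\quad\text{if }Z\setminus X\subseteq Q .
\end{equation}

\subsection{Obtaining a Hall-type condition via separation}
In a flow problem, a demand that cannot be routed is blocked by a small cut. The following lemma plays this role for a point that fails to improve the objective. It finds a smaller set of coordinates on which the restricted minimizer loses little.

\begin{lemma}\label{lem:hall}
Suppose that $z\in\R^N$ vanishes outside $Z$, $z(N)=0$, and $F(z)>F(0)$. Then some $X\subsetneq Z$ satisfies
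\[
\sum_{i\in X}(x_i^Z-x_i^X)^+<z(X).
\]
\end{lemma}
\begin{proof}
The closed convex set $K=\{w\in D_Z\mid F(w)\le F(0)\}$ contains $0$ but not $z$. Take $p$ with $\langle p,w\rangle<\langle p,z\rangle$ for all $w\in K$. Relabel $Z=\{1,\dots,m\}$ so that $p_1\ge\dots\ge p_m$. Put $X_k=\{1,\dots,k\}$ and $Y_k=X_k\cup(Z\cap Q)$.

Set $w^0=0$. For $k=1,\dots,m$, let $w^k$ minimize $F$ on the box
\[
\{w\in D_{Y_k}\mid w_i\ge w_i^{k-1}\text{ for all }i\in X_{k-1}\}.
\]
This box contains $w^{k-1}$. Hence $F(w^k)\le F(w^{k-1})$, and $w^m\in K$. The box arises from $D_{Y_k}$ by raising lower bounds inside $X_k$, so Lemma~\ref{lem:mono} gives $w^k\le x^{Y_k}$ outside $X_k$. Both vectors sum to zero, and later steps never decrease a coordinate in $X_k$. Therefore
\[
w^m(X_k)\ge w^k(X_k)\ge x^{Y_k}(X_k)\qquad(k=1,\dots,m).
\]
Since $z-w^m$ vanishes outside $Z$ and sums to zero, summation by parts yields
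\[
0<\langle p,z-w^m\rangle=\sum_{k=1}^{m-1}(p_k-p_{k+1})\bigl(z(X_k)-w^m(X_k)\bigr).
\]
Thus for some $k<m$, the sets $X=X_k$ and $Y=Y_k$ satisfy $x^Y(X)<z(X)$.

Now $Z\setminus Y\subseteq P$ and $Y\setminus X\subseteq Q$. By~\eqref{eq:close}, both $x^Z$ and $x^X$ are at most $x^Y$ on $X$. Using $x^X(X)=0$, we obtain
\[
\sum_{i\in X}(x_i^Z-x_i^X)^+\le\sum_{i\in X}(x_i^Y-x_i^X)=x^Y(X)<z(X).\qedhere
\]
\end{proof}

\subsection{Finding a small coordinate via harmonic averaging}\label{sec:light}
Call $Z$ \emph{balanced} if $|Z\cap P|=|Z\cap Q|\ge1$. When Lemma~\ref{lem:hall} is applied to the sign vector of a balanced set, the loss is less than the number of surplus sources in $X$. We restore the balance by discarding that many of the smallest sources.

\begin{lemma}\label{lem:light}
For every balanced $Z$, there is a nonempty $I\subseteq Z\cap P$ with $x^Z(I)<|I|\,H_{|I|}$.
\end{lemma}
\begin{proof}
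We use induction on $|Z|$. Let $z$ be $1$ on $Z\cap P$, $-1$ on $Z\cap Q$, and $0$ elsewhere. Since $F(z)>F(0)$, Lemma~\ref{lem:hall} gives a set $X\subsetneq Z$. Put $S=X\cap P$ and $\Delta=z(X)=|S|-|X\cap Q|$. Then $\Delta\ge1$ and
\begin{equation}\label{eq:loss}
x^Z(I)<x^X(I)+\Delta\qquad\text{for every }I\subseteq S .
\end{equation}
If $X\cap Q=\emptyset$, then $x^X=0$ and $x^Z(S)<|S|$, so $I=S$ works.

Otherwise, let $L$ consist of $\Delta$ elements of $S$ with the smallest values $x_i^X$. The set $Z'=X\setminus L$ is balanced and smaller than $Z$. By induction and~\eqref{eq:close}, some $I'\subseteq S\setminus L$ of size $k\ge1$ satisfies
\[
x^X(I')\le x^{Z'}(I')<kH_k .
\]
For $i\in L$, the value $x_i^X$ is at most the average of $x^X$ over $I'$, and hence less than $H_k$. Take $I=I'\cup L$, which has size $m=k+\Delta$. By~\eqref{eq:loss} and $H_m-H_k\ge\Delta/m$,
\[
x^Z(I)<mH_k+\Delta\le mH_m.\qedhere
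\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:cube}]
We show by induction that $\|x^Z\|_1\le2(|Z|-1)H_{\lfloor n/2\rfloor}$ for every nonempty $Z$. If $Z$ misses $P$ or $Q$, then $x^Z=0$. Otherwise, by reflection, assume $|Z\cap P|\ge|Z\cap Q|\ge1$. Remove sources from $Z$ to obtain a balanced set $Z'$, which has at most $\lfloor n/2\rfloor$ sources. By Lemma~\ref{lem:light} and~\eqref{eq:close}, some $i\in Z'\cap P$ satisfies $x_i^Z\le x_i^{Z'}<H_{\lfloor n/2\rfloor}$. Again by~\eqref{eq:close}, removing $i$ from $Z$ does not decrease any other source. Hence
\[
\|x^Z\|_1=2x^Z(P)\le2x^{Z\setminus\{i\}}(P)+2x_i^Z\le\|x^{Z\setminus\{i\}}\|_1+2H_{\lfloor n/2\rfloor}.\qedhere
\]
\end{proof}

\subsection{Lower bounds for local optimality}\label{sec:lower}
We next show that the logarithm is necessary for any neighborhood of bounded $\ell_\infty$-radius, and that neighborhoods of bounded $\ell_1$-radius allow quadratic distance.

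\begin{proposition}\label{prop:lower}
Let $\theta\in(0,1)$, and let $M$, $k$, and $s<n$ be positive integers. For each condition below, some M-convex function $F$ with $0\in\dom F$ and a unique minimizer $x$ satisfies it.
\begin{itemize}
\item[\rm(i)] $\dom F$ contains no nonzero integer $z$ with $\|z\|_\infty\le M$, and $\|x\|_1=2\theta(n-s)H_s/H_M$.
\item[\rm(ii)] $\dom F$ contains no nonzero integer $z$ with $\|z\|_1\le2k$, and $\|x\|_1=2\theta(n-s)s/k$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $Q=\{1,\dots,s\}$ and $P=N\setminus Q$. Given capacities $c_1,\dots,c_s\ge0$, set
\[
B=\Bigl\{\sum_{i\in P,\,j\in Q}\xi_{ij}(e_i-e_j)\Bigm|0\le\xi_{ij}\le c_j\Bigr\},\qquad F(w)=-w(P)+\delta_B(w).
\]
The set $B$ is the base polytope of a directed cut function, so $F$ is M-convex. Its unique minimizer saturates all arcs and has $\ell_1$-norm $2(n-s)\sum_jc_j$. Suppose that $z\in B$ is a nonzero integer point, with $t\ge1$ nonzero coordinates in $P$. Then $t\le z(P)$, and $|z_j|\le tc_j$ for $j\in Q$.

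For (i), take $c_j=\theta/(jH_M)$. If $\|z\|_\infty\le M$, we get the contradiction
\[
t\le z(P)=\sum_{m=1}^M\bigl|\{j\in Q\mid|z_j|\ge m\}\bigr|\le\sum_{m=1}^M\frac{\theta t}{mH_M}=\theta t .
\]
For (ii), take $c_j=\theta/k$. If $\|z\|_1\le2k$, then $t\le k$, so $|z_j|<1$ for all $j\in Q$. This forces $z=0$.
\end{proof}

Part (i) with $M=1$, $s=\lceil n/\ln n\rceil$, and $\theta=1-1/n$ proves the lower bound in Theorem~\ref{thm:cube}.

Corollary~\ref{cor:cube}(ii) is likewise asymptotically tight for every $\alpha\ge n$. Use $c_j=(\lceil\alpha/j\rceil-1)/\alpha$, so that $1/j-1/\alpha\le c_j<1/j$. The function $f(w)=-w(P)$ on $\alpha B\cap\Z^N$ is M-convex because the capacities $\alpha c_j$ are integers. The prediction $\hat x=0$ satisfies the hypothesis and has error at least $2\alpha(n-s)(H_s-1)$.

\subsection{Linear bound for network and determinantal functions}\label{sec:linear}
The preceding examples concern local optimality. For two standard sources of M-convex functions, optimality on the whole lattice gives a linear bound.

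First, take a directed graph whose vertex set contains $N$, with a closed proper convex cost $\varphi_a$ on each arc. Write $\partial\xi$ for the vector of net outflows of a real flow $\xi$. A \emph{network function} has the form
\[
F(x)=\min\Bigl\{\sum_a\varphi_a(\xi_a)\Bigm|\partial\xi=x\text{ on }N,\ \partial\xi=0\text{ elsewhere}\Bigr\}.
\]
We assume that $F$ is closed and proper, and that the minimum is attained when finite. This holds, for example, when all capacities are finite.

Second, let $A$ be a matrix of univariate polynomials over any field, with $r$ rows and rank $r$. Partition its columns into classes $U_1,\dots,U_n$. For a column set $B$, let $A[B]$ be the corresponding submatrix and put $\pi(B)=(|B\cap U_i|)_{i\in N}$. With $\deg0=-\infty$, the function
\begin{equation}\label{eq:h}
h(u)=\min\{-\deg\det A[B]\mid|B|=r,\ \pi(B)=u\}
\end{equation}
is M-convex~\cite{DW,Murota}. A \emph{determinantal function} is a proper function $F(x)=\bar h(\alpha x+\beta)+\varphi(x)$, where $\alpha>0$ is real, $\beta\in\R^N$, and $\varphi$ is closed, separable, and convex. In neither class need the restriction of $F$ to $\Z^N$ be M-convex.

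\begin{theorem}\label{thm:linear}
Let $F$ be a network or determinantal function. If $x,y\in\dom F$ and $\|x-y\|_1>2(n-1)$, then some nonzero $d\in\Z^N$ with $d\sqsubseteq x-y$ satisfies
\begin{equation}\label{eq:intexc}
F(y+d)+F(x-d)\le F(x)+F(y).
\end{equation}
Consequently, if $F$ attains a finite minimum on $\Z^N$, every real minimizer is within $\ell_1$-distance $2(n-1)$ of an integer minimizer.
\end{theorem}
\begin{proof}
We treat networks here and determinantal functions in Appendix~\ref{app}. Let $\xi$ and $\zeta$ be optimal flows for $x$ and $y$. Decompose $\xi-\zeta$ into paths and cycles whose signs agree with it on every arc. Let the paths have signed incidence vectors $\chi_k$ and weights $\mu_k>0$. Each runs from a coordinate where $x>y$ to one where $x<y$, and $\sum_k\mu_k=\|x-y\|_1/2>n-1$. For a large prime $q$, we thus have $\sum_k\lfloor q\mu_k\rfloor>(n-1)(q-1)$.

Olson's theorem~\cite{Olson} states that any sequence of more than $(n-1)(q-1)$ elements of $(\Z/q\Z)^{n-1}$ has a nonempty subsequence with sum zero. The vectors $\partial\chi_k$ have coordinate sum zero, so modulo $q$ they lie in a copy of this group. Taking each $\lfloor q\mu_k\rfloor$ times, we obtain integers $0\le t_k\le q\mu_k$, not all zero, such that $\eta=\sum_k(t_k/q)\chi_k$ has an integral boundary $d=\partial\eta$. No path starts where another ends, so $d\ne0$ and $d\sqsubseteq x-y$. Also $\eta\sqsubseteq\xi-\zeta$. Applying~\eqref{eq:sep} to the flows $\zeta+\eta$ and $\xi-\eta$ proves~\eqref{eq:intexc}.

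For the last assertion, let $x$ be a real minimizer and $y$ a closest integer minimizer. If their distance exceeded $2(n-1)$, then~\eqref{eq:intexc} would make $y+d$ a closer integer minimizer.
\end{proof}

The first example in Section~\ref{sec:relax} is a network function on a star, so this constant is also tight.

\section{Conclusion and limitations}
The worst-case $\ell_1$-error of the continuous relaxation of an M-convex function is the same as in the separable case: its supremum is $2(n-1)$, and $n-1$ greedy moves correct any feasible rounding. Without M-convexity on the lattice, optimality in the $\{0,\pm1\}^n$-neighborhood gives worst-case distance $(2+\ord(1))n\ln n$.

One gap remains. For an arbitrary M-convex function in real variables and a point optimal on the whole lattice, we only show that the worst-case distance lies between $2(n-1)$ and $\Gamma_n$. Proposition~\ref{prop:lower}(i) shows that a linear bound would have to use lattice points at $\ell_\infty$-distance $n^{\Omega(1)}$. In addition, our results measure the accuracy of a prediction and the cost of correcting it. They do not bound the cost of solving the relaxation or the coarse problem. Nor do they cover the extra error from replacing the objective with a quadratic approximation, as the baseline in~\cite{OS} does.

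\begin{thebibliography}{99}\small
\bibitem{AFK} N. Alon, S. Friedland, and G. Kalai. Regular subgraphs of almost regular graphs. \emph{J. Combin. Theory Ser. B}, 37, 1984.
\bibitem{CJMM} D. Chakraborti, O. Janzer, A. Methuku, and R. Montgomery. Regular subgraphs at every density. arXiv:2411.11785, 2024.
\bibitem{CL} X. Chen and M. Li. M$^\natural$-convexity and its applications in operations. \emph{Oper. Res.}, 69, 2021.
\bibitem{DS} P. Dietz and D. Sleator. Two algorithms for maintaining order in a list. In \emph{STOC}, 1987.
\bibitem{Dinitz} M. Dinitz, S. Im, T. Lavastida, B. Moseley, and S. Vassilvitskii. Faster matchings via learned duals. In \emph{NeurIPS}, 2021.
\bibitem{DW} A. W. M. Dress and W. Wenzel. Valuated matroids. \emph{Adv. Math.}, 93, 1992.
\bibitem{Hochbaum} D. S. Hochbaum. Lower and upper bounds for the allocation problem and other nonlinear optimization problems. \emph{Math. Oper. Res.}, 19, 1994.
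\bibitem{LX} S. Liu and C. Xu. On the congruency-constrained matroid base. In \emph{IPCO}, 2024.
\bibitem{MC} A. Maggiar and O. Candogan. Distributed optimization of M-convex functions subject to linear constraints via continuous relaxation and Shapley--Folkman decomposition. arXiv:2611.27732, 2026.
\bibitem{MMS} S. Moriguchi, K. Murota, and A. Shioura. Scaling algorithms for M-convex function minimization. \emph{IEICE Trans. Fundamentals}, E85-A, 2002.
\bibitem{MMTT} S. Moriguchi, K. Murota, A. Tamura, and F. Tardella. Scaling, proximity, and optimization of integrally convex functions. \emph{Math. Program.}, 175, 2019.
\bibitem{MST} S. Moriguchi, A. Shioura, and N. Tsuchimura. M-convex function minimization by continuous relaxation approach: Proximity theorem and algorithm. \emph{SIAM J. Optim.}, 21, 2011.
\bibitem{Murota} K. Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.
\bibitem{MS} K. Murota and A. Shioura. Conjugacy relationship between M-convex and L-convex functions in continuous variables. \emph{Math. Program.}, 101, 2004.
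\bibitem{OS} T. Oki and S. Sakaue. Faster discrete convex function minimization with predictions: The M-convex case. arXiv:2306.05865, 2023.
\bibitem{OSch} T. Oki and T. Schwarcz. Generalizing the multiple exchange property for matroid bases. arXiv:2511.16021, 2025.
\bibitem{Olson} J. E. Olson. A combinatorial problem on finite abelian groups, I. \emph{J. Number Theory}, 1, 1969.
\bibitem{Pyber} L. Pyber. Regular subgraphs of dense graphs. \emph{Combinatorica}, 5, 1985.
\bibitem{PRS} L. Pyber, V. R\"odl, and E. Szemer\'edi. Dense graphs without 3-regular subgraphs. \emph{J. Combin. Theory Ser. B}, 63, 1995.
\bibitem{SO} S. Sakaue and T. Oki. Discrete-convex-analysis-based framework for warm-starting algorithms with predictions. In \emph{NeurIPS}, 2022.
\bibitem{Shioura98} A. Shioura. Minimization of an M-convex function. \emph{Discrete Appl. Math.}, 84, 1998.
\bibitem{Shioura22} A. Shioura. M-convex function minimization under L1-distance constraint and its application to dock reallocation in bike-sharing system. \emph{Math. Oper. Res.}, 47, 2022.
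\end{thebibliography}

\appendix
\section{Missing details in Section~\ref{sec:linear}}\label{app}
We prove~\eqref{eq:intexc} for determinantal functions. We first treat steps whose length is a power of the characteristic, and then pass to arbitrary lengths and fields.

\subsection{Divisible exchanges via a determinant identity}
\begin{lemma}\label{lem:det}
Let $h$ be given by~\eqref{eq:h} over a field of characteristic $p>0$, and let $q$ be a power of $p$. If $u,v\in\dom h$ and $\|u-v\|_1>2(n-1)(q-1)$, then some nonzero $d\in\Z^N$ satisfies $qd\sqsubseteq u-v$ and
\[
h(v+qd)+h(u-qd)\le h(u)+h(v).
\]
\end{lemma}
\begin{proof}
Replace each block $A[U_i]$ by $A[U_i]G_i$, where the $G_i$ are square matrices of distinct indeterminates adjoined to the field. By the Cauchy--Binet formula, the new minor on an $r$-set $B$ is
\[
\sum_{B':\,\pi(B')=\pi(B)}\det A[B']\prod_{i\in N}\det G_i[B'\cap U_i,\,B\cap U_i].
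\]
The products over $i$ are nonzero, and those for different $B'$ share no monomial. Leading terms therefore cannot cancel. After this replacement, $-\deg\det A[B]=h(\pi(B))$ for \emph{every} $r$-set $B$.

Choose column sets $I$ and $J$ with $\pi(I)=v$ and $\pi(J)=u$ such that $I\cap U_i$ and $J\cap U_i$ are nested for each $i$. Put $W=I\cap J$ and $D=(I\setminus J)\cup(J\setminus I)$. Then $|D|=2\rho$, where $\rho=\|u-v\|_1/2$. Let $\Lambda(t)$ be the diagonal matrix indexed by $D$ whose entries on $D\cap U_i$ equal a new variable $t_i$. Laplace expansion along the first $r$ rows gives
\[
\Phi(t):=\det\begin{pmatrix}A[W]&0&A[D]\Lambda(t)\\0&A[W]&A[D]\end{pmatrix}
=\sum_{C\subseteq D,\ |C|=\rho}a_C\prod_{i\in N}t_i^{\pi(C)_i},
\]
where $a_C=\pm\det A[W\cup C]\,\det A[W\cup(D\setminus C)]$. In particular, $\Phi$ is homogeneous of degree $\rho$ in $t$.

Subtract the second block row from the first, and then add the first block column to the second. This shows that $\Phi(t_1,\dots,t_n)=\Phi(t_1-1,\dots,t_n-1)$. Hence $\Phi(t_1,\dots,t_{n-1},1)$ is a linear combination of products of $\rho$ factors $t_i-1$ with $i<n$. Since $\rho>(n-1)(q-1)$, each product is divisible by some $(t_i-1)^q=t_i^q-1$. The polynomial therefore vanishes when its exponents are reduced modulo $q$.

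Let $C_0=I\setminus J$. It follows that the coefficients $a_C$ with $\pi(C)\equiv\pi(C_0)\pmod q$ sum to zero. Here congruence in the last coordinate follows from that in the others, because $|C|=|C_0|$. The polynomial $a_{C_0}$ is nonzero and has degree $-h(u)-h(v)$. So some $C\ne C_0$ in this congruence class has $\deg a_C\ge\deg a_{C_0}$.

Define $d\in\Z^N$ by $qd=\pi(C)-\pi(C_0)=\pi(C\setminus I)-\pi(C_0\setminus C)$. By nestedness, $\pi(J\setminus I)$ and $\pi(I\setminus J)$ are the positive and negative parts of $u-v$. Hence $d\ne0$ and $qd\sqsubseteq u-v$. Finally, $\deg a_C=-h(v+qd)-h(u-qd)$, which proves the inequality.
\end{proof}

\subsection{Arbitrary fields and step lengths}
We may assume that the characteristic is positive. Indeed, in characteristic zero, consider the ring generated over $\Z$ by the coefficients of the entries of $A$ and the inverses of the leading coefficients of its nonzero $r\times r$ minors. This ring is finitely generated, so its quotient by a maximal ideal is a finite field. Passing to that field preserves the degree of every such minor, and hence preserves $h$.

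By~\eqref{eq:sep}, we may also ignore $\varphi$. Put $u=\alpha x+\beta$ and $v=\alpha y+\beta$, so that $\|u-v\|_1>2\alpha(n-1)$. Take the block-diagonal matrix with $m$ copies of $A$, and merge the copies of each class. The corresponding function~\eqref{eq:h} is
\[
h_m(w)=\min\{h(w^1)+\dots+h(w^m)\mid w^1+\dots+w^m=w\}\ \ge\ m\,\bar h(w/m).
\]
Write $u$ as a convex combination of points of $\dom h$ attaining $\bar h(u)$, and round its coefficients up or down to multiples of $1/m$ with sum $1$. This gives $u^m\in\dom h_m$ with $u^m/m\to u$ and $h_m(u^m)/m\le\bar h(u)+\ord(1)$ as $m\to\infty$. Define $v^m$ in the same way.

Let $q\to\infty$ through powers of the characteristic, and set $m=\lceil q/\alpha\rceil$, so that $q/m\to\alpha$. For large $q$ we have $\|u^m-v^m\|_1>2(n-1)(q-1)$. Lemma~\ref{lem:det} for $h_m$ then gives a nonzero integer vector $d$ with $qd\sqsubseteq u^m-v^m$ and
\[
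\bar h\Bigl(\frac{v^m+qd}{m}\Bigr)+\bar h\Bigl(\frac{u^m-qd}{m}\Bigr)\le\bar h(u)+\bar h(v)+\ord(1).
\]
These vectors $d$ are bounded, so one of them occurs for infinitely many $q$. Passing to the limit along that subsequence and using the closedness of $\bar h$, we obtain $\alpha d\sqsubseteq u-v$ and
\[
\bar h(v+\alpha d)+\bar h(u-\alpha d)\le\bar h(u)+\bar h(v).
\]
This is~\eqref{eq:intexc}, and the proof of Theorem~\ref{thm:linear} is complete. \qed

\end{document}
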